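# Limits of Finding One Exemplar per Cluster via Simultaneous Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Elhamifar, Sapiro and Vidal select exemplars by a convex program with an $\ell_{1,q}$ penalty, and suggest that separated clusters often admit a regularization parameter that assigns each cluster to a single exemplar of its own. We determine how often this happens for $1<q<\infty$. Draw $n$ uniform points from each of $k$ unit balls in a fixed dimension $m\ge2$, with minimum center distance $\Delta>2$, and use Euclidean distances. As $n\to\infty$, the probability that *any* parameter gives such a solution is asymptotically at most
$$\Big(1-\frac1{(q-1)\,m\,(\Delta-2)}\Big)_+^{mk},$$
and this is the exact limit once $\Delta$ exceeds a constant depending on $m$ and $q$. Thus no fixed separation gives success with probability tending to one, and for fixed $q$ a constant success probability requires separation linear in $k$. The result follows from a determinant formula for the limit law of the single-exemplar threshold. For $q=\infty$, where constant separation is known to suffice, we show that the published single-exemplar threshold is incorrect. In the worst case it is too small by a factor of $N-1$ for $N$ points with general dissimilarities, and by a factor of order $m$ for Euclidean distances in $\mathbb R^m$.

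## 1 Introduction

Exemplars summarize a dataset by a few of its own members. The convex program of Elhamifar, Sapiro and Vidal [1] finds them from pairwise dissimilarities by penalizing the $\ell_q$-norms of the rows of an assignment matrix, typically with $q\in\{2,\infty\}$. For clustered data, the ideal solution has one exemplar in each cluster, representing exactly that cluster. Remark 2 of [1] proposes an interval of the regularization parameter for this purpose. Its authors report that the interval often exists and anticipate stronger guarantees.

Earlier analyses fall into two groups. The first is deterministic. The paper [1] and its extension to two sets [2] give a threshold above which a single exemplar is to be selected, and a threshold below which clusters do not share exemplars. They do not determine how often both requirements can be met.

The second group studies points drawn at random from unit balls. For $q=\infty$ the program is the Lagrangian form of the $k$-medoids linear program, analyzed in [3, 4, 5]. Del Pia and Ma [5, Theorem 6], correcting [4], show that center distance $\Delta>3.29$ gives exact recovery with probability tending to one, for every fixed number of balls. Failure results are known for this linear program [5], for the $k$-means semidefinite program [6], and for sum-of-norms clustering [7]. They concern balls that are close together. We know of no corresponding result on obtaining one exemplar per cluster when $q$ is finite.

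In this paper, we show that for $1<q<\infty$ there is an obstruction at every separation. Our random model has clusters of equal size, Euclidean distances, and a fixed dimension $m\ge2$. Each cluster has a bounded, compactly supported density that is continuous and positive at its geometric median. We prove that the parameter needed to reduce a cluster to one exemplar does not concentrate as the cluster grows, and we compute its heavy-tailed limit law. This bounds the probability of success along the entire regularization path. For uniform balls we obtain nearly matching bounds at large separation, and the exact limit at larger separation. Finally, we give counterexamples to the $q=\infty$ case of Theorem 1 of [1] and determine the factor by which it must be corrected.

## 2 Problem Statement

Let $D=(d_{ij})$ be a nonnegative $N\times N$ matrix with rows $d_i^\top$, where $d_{ij}$ is the cost of representing point $j$ by point $i$. For $\lambda>0$, the program of [1] is
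$$\min_Z\ \operatorname{tr}(D^\top Z)+\lambda\sum_{i=1}^N\|z_i\|_q\quad\text{s.t.}\quad Z\ge0,\quad \mathbf 1^\top Z=\mathbf 1^\top. \tag{1}$$
The nonzero rows $z_i^\top$ of a solution are the *exemplars*. Unless stated otherwise, $1<q<\infty$ and $d_{ij}=|x_i-x_j|$ is the Euclidean distance. We write
$$p=\frac q{q-1},\qquad \kappa=p-1=\frac1{q-1}.$$
A *medoid* of a finite set is a member with the smallest sum of dissimilarities to the set.

**Definition 1** *The program exactly recovers clusters $\mathcal C_1,\dots,\mathcal C_k$ at $\lambda$ if it has a solution $Z=\sum_a e_{\ell_a}\mathbf 1_{\mathcal C_a}^\top$ with $\ell_a\in\mathcal C_a$.*

For a single set $\mathcal C$ of $n$ points, let $T(\mathcal C)\in[0,\infty]$ be the infimum of those $t>0$ for which (1), run on $\mathcal C$ with $\lambda=tn^{1/p}$, has a solution with one exemplar.

**Definition 2** *A distribution $\mu$ on $\mathbb R^m$, $m\ge2$, is regular if it has compact support $S$ and a bounded density that is continuous and positive at its geometric median $c=\operatorname{argmin}_x\mathbb E|Y-x|$, where $Y\sim\mu$.*

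The median is unique because $\mu$ is not carried by a line. With $\theta=(Y-c)/|Y-c|$, define
$$G=\mathbb E\,\theta\theta^\top,\qquad H=\mathbb E\,\frac{I-\theta\theta^\top}{|Y-c|},\qquad \rho=\big(\mathbb E|Y-c|^{-1}\big)^{-1}. \tag{2}$$
Both matrices are finite and positive definite, and $\rho>0$ is the harmonic mean radius.

Our data consist of $n$ independent points from each of $k\ge2$ regular distributions with distinct medians $c_1,\dots,c_k$. We put $\Delta=\min_{a\ne b}|c_a-c_b|$ and
$$\mathcal E_n=\{\text{there is a }\lambda>0\text{ at which (1) exactly recovers the clusters}\}.$$
In the *ball model*, the distributions are uniform on unit balls and $\Delta>2$. All limits take $n\to\infty$ with everything else fixed.

**Remark 1** *The event $\mathcal E_n$ allows $\lambda$ to depend on the data and on the true clusters, so an upper bound on its probability applies to every tuning rule. It concerns the solution of (1) itself. We do not rule out recovering the partition by post-processing a fractional solution.*

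## 3 Theoretical Analysis

We first study one cluster, then several clusters, and finally the case $q=\infty$. Proofs are in the Appendix.

For a regular distribution, let
$$\Phi_t(x)=\mathbb E\big(t+|Y-c|-|Y-x|\big)_+^p,\qquad t_0=\inf\{t>0:\ \Phi_t\le t^p\text{ on }S\}. \tag{3}$$
The number $t_0$ is the population analogue of $T$. The sample threshold does not converge to it.

**Theorem 1** *Let $1<q<\infty$, and let $\mathcal C$ consist of $n$ independent points from a regular distribution. Then $0<t_0<\infty$ and*
$$\lim_{n\to\infty}\mathbb P\big(T(\mathcal C)\le t\big)=\begin{cases}0,&0<t<t_0,\\ \det\!\big(I-\tfrac\kappa tH^{-1}G\big),&t>t_0.\end{cases} \tag{4}$$
*For $t>t_0$, all eigenvalues of $\frac\kappa tH^{-1}G$ lie in $(0,1)$.*

The limit law has a tail of order $1/t$ and infinite mean. The reason is that the medoid competes with a few points near the median. When the competition is close, sharing the cluster among them is cheaper than choosing one.

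For $q=2$, Theorem 1 also describes the threshold of [1],
$$\lambda_{\max,2}=\max_{i\ne\ell}\frac{\sqrt n}2\,\frac{\|d_i-d_\ell\|_2^2}{\mathbf 1^\top(d_i-d_\ell)},$$
where $\ell$ is the medoid. By Lemma 2 below, $\lambda_{\max,2}\ge\sqrt n\,T$, and the events $\lambda_{\max,2}\le t\sqrt n$ and $T\le t$ coincide when $t$ is at least the diameter of $\mathcal C$.

Exact recovery needs $\lambda$ above the thresholds of all $k$ clusters, while the distance between clusters bounds $\lambda$ from above. This gives a general obstruction.

**Theorem 2** *Let $1<q<\infty$. For regular distributions with harmonic mean radii $\rho_1,\dots,\rho_k$,*
$$\limsup_{n\to\infty}\mathbb P(\mathcal E_n)\le\exp\Big(-\frac{\rho_1+\dots+\rho_k}{(q-1)\Delta}\Big).$$

For balls we can be precise. Set $\tau=\max\{2,3\kappa\}$.

**Theorem 3** *Let $1<q<\infty$, and consider the ball model with any arrangement of the centers.*

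*(a) For every $\Delta>2$,*
$$\limsup_{n\to\infty}\mathbb P(\mathcal E_n)\le\Big(1-\frac\kappa{m(\Delta-2)}\Big)_+^{mk}\le e^{-\kappa k/(\Delta-2)}.$$

*(b) If $\Delta>3+\tau$, then*
$$\liminf_{n\to\infty}\mathbb P(\mathcal E_n)\ge\Big(1-\frac\kappa{m(\Delta-3)}\Big)^{mk}\ge1-\frac{\kappa k}{\Delta-3}.$$

*(c) If $\Delta>3+\tau$ and $(\Delta-2)^\kappa\ge7m\min\{k-1,4^m\}$, then*
$$\lim_{n\to\infty}\mathbb P(\mathcal E_n)=\Big(1-\frac\kappa{m(\Delta-2)}\Big)^{mk}.$$

The outer bounds in (a) and (b) do not depend on the dimension. They give the required separation directly.

**Corollary 1** *In the ball model with $1<q<\infty$ and $0<\varepsilon<1$, having $\liminf_n\mathbb P(\mathcal E_n)\ge1-\varepsilon$ requires*
$$\Delta\ge2+\frac{k}{(q-1)\log\frac1{1-\varepsilon}},$$
*and $\Delta>3+\max\{\tau,\ k/((q-1)\varepsilon)\}$ is sufficient.*

To compare with [1], recall that its Theorem 2 keeps clusters from sharing exemplars when $\lambda$ is at most the gap between interclass and intraclass dissimilarities. That gap is bounded in our model, whereas $\lambda_{\max,2}$ is at least of order $\sqrt n$. For $q=2$, the interval in Remark 2 of [1] is therefore empty with probability tending to one. Its upper end can be improved as follows.

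**Proposition 1** *Let $1<q<\infty$ and let $D$ be arbitrary. Suppose $d_{i'j}\ge d_{ij}+\gamma$ for all $i,j\in\mathcal C$ and $i'\notin\mathcal C$. If $\lambda<\gamma|\mathcal C|^{1/p}$, then in every solution the points of $\mathcal C$ use only exemplars in $\mathcal C$. The factor $|\mathcal C|^{1/p}$ cannot be increased.*

In the ball model this covers $\lambda<(\Delta-4)n^{1/p}$. The proof of Theorem 3 shows that exact recovery requires $\lambda\le(\Delta-2+o_P(1))n^{1/p}$, so little more can be gained.

The clustering rule of [1] sends each point to its nearest exemplar. Under that rule, an extra exemplar affects a constant fraction of the cluster.

**Theorem 4** *In the ball model, let $1<q<\infty$, $\tau<t<\Delta-4$ and $\lambda=tn^{1/p}$. The number of clusters with $T(\mathcal C_a)>t$ converges in law to*
$$\operatorname{Binomial}\Big(k,\ 1-\big(1-\tfrac\kappa{mt}\big)^m\Big).$$
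*For every solution of (1), the nearest-exemplar rule splits each such cluster into parts of at most $(\frac12+o_P(1))n$ points.*

We now turn to $q=\infty$. Let $\ell$ be a medoid of the whole dataset, and let $\lambda^*$ be the least $\lambda\ge0$ for which $e_\ell\mathbf 1^\top$ solves (1). Theorem 1 of [1] asserts that $\lambda^*$ is at most
$$\lambda_{\max,\infty}=\max_{i\ne\ell}\tfrac12\|d_i-d_\ell\|_1.$$
This fails already for four points in the plane.

**Theorem 5** *Let $q=\infty$.*

*(a) For every $D$, $\lambda^*\le(N-1)\lambda_{\max,\infty}$. For $N\ge3$ the factor $N-1$ is best possible, even with zero diagonal and a unique medoid.*

*(b) For Euclidean distances in $\mathbb R^m$, $\lambda^*\le(24m+36)\lambda_{\max,\infty}$. For every $m\ge2$ there are $2m$ points in $\mathbb R^m$ with a unique medoid and $\lambda^*>(2-\sqrt2)\,m\,\lambda_{\max,\infty}$.*

## 4 Examples

The numbers in this section are evaluations of the formulas, not simulations.

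### 4.1 Discs with $q=2$

For unit discs in the plane, Theorem 3 places every limit point of $\mathbb P(\mathcal E_n)$ in the following intervals.

| | $k=2$ | $k=10$ | $k=100$ |
|---|---|---|---|
| $\Delta=10$ | $[0.743,\,0.773]$ | $[0.227,\,0.276]$ | $[3\cdot10^{-7},\,3\cdot10^{-6}]$ |
| $\Delta=100$ | $[0.979,\,0.980]$ | $[0.901,\,0.903]$ | $[0.355,\,0.360]$ |

With $q=\infty$ the limit is one in all six cases. This follows from [5, Theorem 6] by taking $\lambda$ to be the multiplier of the cardinality constraint.

### 4.2 A Square with $q=\infty$

For the points $(\pm1,0)$ and $(0,\pm1)$, we have $\lambda_{\max,\infty}=2$. At $\lambda=2$, a single exemplar costs $4+2\sqrt2\approx6.83$. Assigning each point equally to itself and its two neighbors costs $\frac43(2+2\sqrt2)\approx6.44$. Moving one vertex slightly inward makes the medoid unique and preserves the failure.

## Appendix: Proofs

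We write "whp" for "with probability tending to one", and $P_n$ for the average over the $n$ points of a cluster.

### A.1 Optimality Conditions

**Lemma 1** *Let $1<q\le\infty$, with $p=1$ if $q=\infty$. A feasible $Z$ solves (1) if and only if some $u\in\mathbb R^N$ satisfies*
$$\|(u-d_i)_+\|_p\le\lambda,\qquad (u-d_i)^\top z_i=\lambda\|z_i\|_q\qquad\text{for all }i. \tag{5}$$
*Such a $u$ maximizes $\mathbf 1^\top u$ subject to the inequalities in (5), and satisfies (5) with every solution. If $q<\infty$ and $z_i\ne0$, the conditions for row $i$ are equivalent to the entrywise identity*
$$(u-d_i)_+=\lambda\,(z_i/\|z_i\|_q)^{q-1}. \tag{6}$$

*Proof.* For feasible $Z$ and any $u$, the objective equals
$$\mathbf 1^\top u+\sum_i\big[\lambda\|z_i\|_q-(u-d_i)^\top z_i\big].$$
The $i$-th bracket is nonnegative for all $z_i\ge0$ exactly when $\|(u-d_i)_+\|_p\le\lambda$, and is unbounded below otherwise. Strong duality holds because the objective is finite and convex and the constraints are linear. Equation (6) is the equality case of Hölder's inequality. ∎

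For a cluster $\mathcal C$ of $n$ points and $t>0$, put
$$F_{\mathcal C}(x',x)=\frac1n\sum_{y\in\mathcal C}\big(t+|y-x'|-|y-x|\big)_+^p.$$

**Lemma 2** *Let $q<\infty$, let all clusters have $n$ points, and let $\lambda=tn^{1/p}$. Then $\sum_ae_{\ell_a}\mathbf 1_{\mathcal C_a}^\top$ is a solution if and only if*
$$\sum_aF_{\mathcal C_a}(x_{\ell_a},x_i)\le t^p\quad\text{for all }i. \tag{7}$$
*Moreover, $T(\mathcal C)\le t$ if and only if some $x'\in\mathcal C$ has $F_{\mathcal C}(x',x)\le t^p$ for all $x\in\mathcal C$. Any such $x'$ is a medoid.*

*Proof.* Equation (6) forces $u_j=d_{\ell_aj}+t$ for $j\in\mathcal C_a$, and then (5) becomes (7).

With $\delta(y)=|y-x|-|y-x'|$, we have $t^{-p}F_{\mathcal C}(x',x)=\psi(1/t)$, where $\psi(s)=P_n(1-s\delta)_+^p$. This function is continuous and convex, and $\psi(0)=1$. The condition $\psi(1/t)\le1$ is therefore closed in $t>0$ and is preserved when $t$ increases. This proves the second claim. By Jensen's inequality the condition implies $P_n\delta\ge0$, which proves the third. ∎

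### A.2 Proof of Theorem 1

Translate so that $c=0$, and let $f$ be the density. Put $g_x(y)=|y-x|-|y|$ and $\theta(y)=y/|y|$. For fixed $t>0$ define
$$\Psi_n(x',x)=\frac{2t}p\big(1-t^{-p}F_{\mathcal C}(x',x)\big),$$
and let $\Psi$ be the same expression with $\mu$ in place of the sample. By Lemma 2, $T\le t$ exactly when some sample point $x'$ has $\Psi_n(x',x)\ge0$ for all sample points $x$.

The integrands are uniformly Lipschitz in $(x',x)\in S^2$. Hence $\Psi_n\to\Psi$ and $P_ng_x\to\mathbb Eg_x$ uniformly, in probability. The sample becomes dense in $S$, so all medoids tend to $0$ in probability.

**Step 1: Expansions.** We use the standard quadratic expansion around a geometric median (see [8]). Let $\zeta_x(y)=g_x(y)+\theta(y)^\top x$. Convexity of the norm and concavity of the square root give
$$0\le\zeta_x(y)\le\min\Big\{2|x|,\ \frac{|x|^2}{2|y|}\Big\}.$$
Consequently
$$\omega_\varepsilon(y)=\sup_{0<|x|\le\varepsilon}\frac1{|x|^2}\Big(\Big|\zeta_x(y)-\frac{x^\top(I-\theta\theta^\top)x}{2|y|}\Big|+\zeta_x(y)^2\Big)$$
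is at most $4+1/(2|y|)$. This bound is integrable because $m\ge2$ and $f$ is bounded. For $y\ne0$, we have $\omega_\varepsilon(y)\to0$ as $\varepsilon\to0$. Thus $\mathbb E\omega_\varepsilon\to0$, and Markov's inequality gives
$$P_n\omega_{\varepsilon_n}=o_P(1)\quad\text{for every deterministic }\varepsilon_n\to0. \tag{8}$$

Let $\delta=g_x-g_{x'}$, so that $|\delta|\le|x-x'|$. For $|x-x'|\le t/2$, Taylor's theorem gives
$$\Psi_n(x',x)=2P_n\delta-\frac\kappa tP_n\delta^2+O(|x-x'|^3), \tag{9}$$
and likewise for $\Psi$. Since $0$ minimizes $\mathbb Eg_x$, we have $\mathbb E\theta=0$. Writing $B=\kappa G/t$ and $M=H-B$, we obtain
$$2\,\mathbb Eg_x=x^\top Hx+o(|x|^2),\qquad \Psi(0,x)=x^\top Mx+o(|x|^2). \tag{10}$$

**Step 2: The population threshold.** By (10), uniqueness of the median and compactness, $\mathbb Eg_x\ge\beta|x|^2$ on $S$ for some $\beta>0$. For $t\ge2\max_S|x|$, Taylor's theorem gives
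$$\Phi_t(x)\le t^p-pt^{p-1}\beta|x|^2+C_pt^{p-2}|x|^2,$$
with $C_p$ depending only on $p$. Hence $t_0<\infty$.

If $t<t_0$, some $x\in S$ has $\Psi(0,x)<0$. A sample point near $x$ then violates the condition for every medoid whp. This proves the first case of (4).

From now on let $t>t_0$. Choose $t_1<t$ with $\Phi_{t_1}\le t_1^p$ on $S$. Since $0$ is interior to $S$, (10) gives $H-\kappa G/t_1\succeq0$. This holds for every admissible $t_1$, so $t_0>0$. It also shows that $M\succ0$, which is the eigenvalue claim.

For $x\in S\setminus\{0\}$, the function $s\mapsto\mathbb E(1-sg_x)_+^p$ is convex, and strictly convex near $0$. It equals $1$ at $0$ and is at most $1$ at $1/t_1$. It is therefore less than $1$ at $1/t$, that is,
$$\Psi(0,x)>0\quad\text{for }x\in S\setminus\{0\}. \tag{11}$$

**Step 3: A Poisson process near the median.** Let $h=n^{-1/m}$, let $U$ be the ball of radius $h\log n$ about $0$, and let $K=O_P(\log^mn)$ count the sample points in $U$. Define
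$$\hat c=H^{-1}\frac1n\sum_{x_j\notin U}\theta(x_j),\qquad \xi_j=\frac{x_j-\hat c}h.$$
Then $|P_n\theta-H\hat c|\le K/n=o_P(h)$. Also $\hat c=O_P(n^{-1/2})=O_P(h)$, since $m\ge2$.

Condition on the indices and positions of the points outside $U$. This fixes $\hat c$ and $K$. The remaining points are independent with density $f/\mu(U)$ on $U$. Moreover, $K/(n\mu(U))\to1$ in probability, and for each fixed ball $V$ we have $\hat c+hV\subset U$ whp. On $V$, the $\xi_j$ thus form a binomial process with $K\to\infty$ trials and intensity tending uniformly to $f(0)$. They converge in total variation on $V$ to a homogeneous Poisson process $\Pi$ of intensity $f(0)$.

By (11) and uniform convergence, we may choose deterministic $\varepsilon_n\to0$, with $\varepsilon_n\ge h\log n$, so slowly that whp both of the following hold:

- Every medoid has norm at most $\varepsilon_n$.
- $\Psi_n(x',x)>0$ for all $x'\in U$ and all $x\in S$ with $|x|>\varepsilon_n$.

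Write $x=\hat c+h\xi$ and $x'=\hat c+h\xi'$. Apply (8), (9) and the law of large numbers for the two matrices in (2). Uniformly over $|x|,|x'|\le\varepsilon_n$, this gives
$$h^{-2}\big(2P_ng_x+\hat c^\top H\hat c\big)=\xi^\top H\xi+o_P(1)(1+|\xi|^2), \tag{12}$$
$$h^{-2}\Psi_n(x',x)=W(\xi',\xi)+o_P(1)(1+|\xi|^2+|\xi'|^2), \tag{13}$$
where
$$W(\xi',\xi)=\xi^\top H\xi-\xi'^\top H\xi'-(\xi-\xi')^\top B(\xi-\xi').$$

**Step 4: Passing to the limit.** The Poisson convergence gives $\min_j|\xi_j|=O_P(1)$. Comparing a medoid with the minimizing point in (12) shows that all medoids have $|\xi'|=O_P(1)$.

Fix $r>0$. Since $M\succ0$, there are $R>r$ and $\beta'>0$ such that
$$W(\xi',\xi)\ge\beta'(1+|\xi|^2+|\xi'|^2)\quad\text{for }|\xi'|\le r,\ |\xi|>R.$$
By (13) and the choice of $\varepsilon_n$, whp $\Psi_n$ is also positive on all such pairs of sample points.

In the ball of radius $R$, the process $\Pi$ has finitely many points. Almost surely no two distinct ones satisfy $W=0$, since $W$ is a nonzero polynomial. Hence whp $\Psi_n$ and $W$ have the same sign on all pairs of distinct sample points in that ball.

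It follows that the probability that $T\le t$ holds with an exemplar satisfying $|\xi'|\le r$ tends to
$$\mathbb P\big(\exists\,\xi'\in\Pi:\ |\xi'|\le r,\ W(\xi',\xi)\ge0\ \text{for all }\xi\in\Pi\big).$$
The exemplar must be a medoid, and the rescaled medoids are tight. Letting $r\to\infty$ gives
$$\lim_n\mathbb P(T\le t)=\mathbb P\big(\exists\,\xi'\in\Pi:\ W(\xi',\xi)\ge0\ \text{for all }\xi\in\Pi\big). \tag{14}$$

**Step 5: The determinant.** At most one $\xi'$ qualifies in (14), because $W(\xi',\xi)+W(\xi,\xi')<0$ for $\xi\ne\xi'$. The probability therefore equals the expected number of qualifying points.

Completing the square and using $H+B+BM^{-1}B=HM^{-1}H$, we get
$$W(\xi',\xi)=\big|M^{1/2}(\xi+M^{-1}B\xi')\big|^2-\big|M^{-1/2}H\xi'\big|^2.$$
Thus $\{\xi:W(\xi',\xi)<0\}$ is an ellipsoid of volume $v_m|M^{-1/2}H\xi'|^m/\sqrt{\det M}$, where $v_m$ is the volume of the unit ball. By the Mecke formula [9, Theorem 4.1], the expected number of points whose ellipsoid contains no point of $\Pi$ is
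$$f(0)\int_{\mathbb R^m}\exp\Big(-\frac{f(0)\,v_m|M^{-1/2}H\xi'|^m}{\sqrt{\det M}}\Big)\,d\xi'.$$
Substitute $w=M^{-1/2}H\xi'$ and use $\int e^{-av_m|w|^m}dw=1/a$. The result is
$$f(0)\cdot\frac{\sqrt{\det M}}{\det H}\cdot\frac{\sqrt{\det M}}{f(0)}=\frac{\det M}{\det H},$$
which is (4). ∎

**Remark 2** *When $B=aH$, the event in (14) says that the origin lies in a Voronoi cell of $\Pi$, in the metric given by $H$, shrunk toward its nucleus by the factor $1-a$. Such cells occur in Edelsbrunner's mixed complex, whose volumes are studied in [10]. The condition $M\succ0$ is analogous to the critical temperature condition in deterministic annealing [11].*

### A.3 Proof of Theorem 2

Suppose (7) holds. Its terms are nonnegative, so $T(\mathcal C_a)\le t$ and $x_{\ell_a}$ is a medoid of $\mathcal C_a$ for every $a$. For $i=\ell_a$, the $a$-th term equals $t^p$ and the others must vanish. Hence
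$$t\le|y-x_{\ell_a}|-|y-x_{\ell_b}|\quad\text{for all }b\ne a,\ y\in\mathcal C_b. \tag{15}$$
Take a closest pair of medians and $y=x_{\ell_b}$. This gives $t\le\Delta+o_P(1)$. By independence, for each $t'>\Delta$,
$$\mathbb P(\mathcal E_n)\le\prod_a\mathbb P\big(T(\mathcal C_a)\le t'\big)+o(1). \tag{16}$$

Choose $t'$ different from the $k$ population thresholds. By Theorem 1, the limit of the $a$-th factor is at most $\exp(-\kappa\operatorname{tr}(H_a^{-1}G_a)/t')$. Since $H_a\preceq\rho_a^{-1}I$ and $\operatorname{tr}G_a=1$, the trace is at least $\rho_a$. Let $t'\downarrow\Delta$. ∎

### A.4 Proof of Theorem 3

**Lemma 3** *For the uniform distribution on the unit ball centered at $0$, we have $H=I$ and $G=I/m$. If $t\ge\tau$ and $|x|\le1$, then*
$$\Phi_t(x)\le t^p-0.08\,t^\kappa|x|^2. \tag{17}$$
*In particular, $t_0\le\tau$.*

*Proof.* The matrices follow from symmetry and $\mathbb E|Y|^{-1}=m/(m-1)$.

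Let $\varphi(r)=\mathbb Eg_{re_1}(Y)$, and let $\theta$ be uniform on the unit sphere. The divergence theorem and the symmetry $\theta\mapsto-\theta$ give
$$\varphi'(r)=-m\,\mathbb E\big[\theta_1|\theta-re_1|\big]=2mr\,\mathbb E\frac{\theta_1^2}{|\theta+re_1|+|\theta-re_1|}\ge\frac r{\sqrt{1+r^2}}.$$
Hence $\varphi(r)\ge\sqrt{1+r^2}-1\ge(\sqrt2-1)r^2$ for $r\le1$.

For $t\ge\tau$ and $|s|\le1$, we have $(t-s)^{p-2}\le2t^{p-2}$. This uses $t\ge2$ when $p\le2$, and $t\ge3\kappa$ when $p>2$. Since $|g_x|\le|x|$, Taylor's theorem yields
$$\Phi_t(x)\le t^p-pt^\kappa\big(\sqrt2-1-\kappa/t\big)|x|^2.$$
Finally, $p>1$ and $\sqrt2-1-\frac13>0.08$. ∎

**Part (a).** In (15), take a closest pair of centers, and let $y$ be the sample point of ball $b$ nearest to $c_a$. Then $|y-c_a|\to\Delta-1$ and $|y-c_b|\to1$ in probability, so $t\le\Delta-2+o_P(1)$. Thus (16) holds for every $t'>\Delta-2$. Apply Theorem 1 with the matrices of Lemma 3 and let $t'\downarrow\Delta-2$.

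**Part (b).** Let the $x_{\ell_b}$ be medoids. For $x$ in ball $a$ and $y$ in ball $b\ne a$,
$$t+|y-x_{\ell_b}|-|y-x|\le t-(\Delta-2)+|x-c_a|+|x_{\ell_b}-c_b|. \tag{18}$$
Fix $\tau<t<\Delta-3$. Whp the right side is negative for all such $x$ and $y$, so only the cluster containing $x_i$ contributes to (7). Exact recovery then holds whenever $T(\mathcal C_a)\le t$ for all $a$. The probability of this tends to $(1-\kappa/(mt))^{mk}$. Let $t\uparrow\Delta-3$. The last inequality in (b) is Bernoulli's.

**Part (c).** Put $\nu=\min\{k-1,4^m\}$. Take $t\in(\tau,\Delta-2)$ so close to $\Delta-2$ that $0.08\,t^\kappa>m\nu/2$, and put $\eta=(\Delta-2-t)/2$. Let $x$ lie in ball $a$, with $r=|x-c_a|$.

For $r\le\eta$, (18) shows that whp the other clusters contribute nothing to (7).

For $r\ge\eta$, consider the population version of (7), with exemplars at the centers. If $y=c_b+Y$ with $b\ne a$ and $|Y|\le1$, then
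$$t+|Y|-|y-x|\le r-2(1-|Y|)-\big(|c_b-c_a|-\Delta\big).$$
Cluster $b$ therefore contributes only if $|c_b-c_a|<\Delta+1$. There are at most $\nu$ such clusters, because the open balls of radius $\Delta/2$ about their centers are disjoint and lie within distance $2\Delta$ of $c_a$. Each contributes at most
$$r^p\,\mathbb P(|Y|>1-r/2)\le mr^2/2.$$
By (17), the population sum is at most $t^p-(0.08\,t^\kappa-m\nu/2)\eta^2<t^p$. Uniform convergence and convergence of the medoids show that whp (7) holds for all sample points with $r\ge\eta$.

Thus whp exact recovery again holds whenever all $T(\mathcal C_a)\le t$. Let $t\uparrow\Delta-2$ and combine with (a). ∎

### A.5 Proof of Proposition 1

Let $Z$ be a solution with certificate $u$ from Lemma 1, and put $v=\sum_{i\in\mathcal C}z_i$. Choose $j\in\mathcal C$ minimizing $v_j$, and suppose $v_j<1$. Then $z_{i'j}>0$ for some $i'\notin\mathcal C$. By (6), $u_j>d_{i'j}$, so $u_j-d_{ij}\ge\gamma$ for every $i\in\mathcal C$.

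Applying (6) again gives $z_{ij}\ge(\gamma/\lambda)^\kappa\|z_i\|_q$ for $i\in\mathcal C$, which also holds when $z_i=0$. Summing over $i$,
$$v_j\ge(\gamma/\lambda)^\kappa\|v\|_q\ge\big(\gamma|\mathcal C|^{1/p}/\lambda\big)^\kappa v_j.$$
The last factor exceeds one. Hence $v_j=0$, and the first inequality gives $v=0$. Every point of $\mathcal C$ then uses an outside exemplar, so $u_j-d_{ij}\ge\gamma$ for all $i,j\in\mathcal C$. This contradicts $\|(u-d_i)_+\|_p\le\lambda$.

For sharpness, take two groups of $n$ coincident points at distance $\gamma$. By the triangle inequality, one exemplar per group is optimal among block-diagonal matrices. By (15), this matrix does not solve (1) when $\lambda>\gamma n^{1/p}$. ∎

### A.6 Proof of Theorem 4

The binomial limit follows from independence, Theorem 1 and Lemma 3. By Proposition 1 with $\gamma=\Delta-4$, every solution is block diagonal, and each block solves (1) on its own cluster. A cluster with $T>t$ therefore has at least two exemplars.

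We show that all exemplars of a cluster approach its center, taken to be $0$. Let $u$ be a certificate for the cluster, put $w(x_j)=u_j-|x_j|$, and let $\|\cdot\|$ be the norm of $L^p(P_n)$. The dual constraints read $\|(w-g_{x_i})_+\|\le t$.

For small $\varepsilon>0$, the constant function $t-\varepsilon$ is feasible whp, by (17) at $t-\varepsilon$ and uniform convergence. Dual optimality gives $P_nw\ge t-o_P(1)$. The constraint at the sample point nearest to $0$ gives $\|w_+\|\le t+o_P(1)$. Since
$$\|(w_++t)/2\|\ge P_n(w_++t)/2\ge t-o_P(1),$$
uniform convexity of $L^p$ implies $\|w_+-t\|=o_P(1)$.

The constraint of every exemplar $x_i$ is tight, so
$$t=\|(w-g_{x_i})_+\|\le\|(t-g_{x_i})_+\|+o_P(1)=\Phi_t(x_i)^{1/p}+o_P(1).$$
By (17), $|x_i|=o_P(1)$ uniformly over the exemplars of all solutions.

Each point is nearer to the exemplars of its own cluster than to any other. If there are at least two, the points assigned to one lie in a closed half-space bounded by its bisector with another. That bisector passes within $o_P(1)$ of the center. The uniform law of large numbers for half-spaces bounds the number of these points by $(\frac12+o_P(1))n$. ∎

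### A.7 Proof of Theorem 5

Put $\delta_i=d_i-d_\ell$ and $L=\lambda_{\max,\infty}$, and apply Lemma 1 with $v=u-d_\ell$. The conditions for row $\ell$ say that $v\ge0$ and $\mathbf 1^\top v=\lambda$. Since $(v_j-\delta_{ij})_+=v_j-\min\{v_j,\delta_{ij}\}$, the other rows give
$$\lambda^*=\min\Big\{\mathbf 1^\top v:\ v\ge0,\ \sum_j\min\{v_j,\delta_{ij}\}\ge0\ \text{for all }i\Big\}. \tag{19}$$

**Part (a).** Since $\mathbf 1^\top\delta_i\ge0$, we can choose $0\le v^{(i)}\le(\delta_i)_+$ with $\mathbf 1^\top v^{(i)}=\|(-\delta_i)_+\|_1\le L$. This vector satisfies the $i$-th constraint of (19). So $L$ suffices for each row separately, whereas (19) needs one vector for all rows. The sum $\sum_{i\ne\ell}v^{(i)}$ is such a vector, which gives $\lambda^*\le(N-1)L$.

For sharpness, let $\pi$ be a cyclic permutation of $\{1,\dots,N-1\}$, let $\varepsilon>0$, and set
$$d_N=\mathbf 1-e_N,\qquad d_i=d_N-e_i+(1+\varepsilon)e_{\pi(i)}\quad(i<N).$$
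The diagonal is zero, $N$ is the unique medoid, and $L=1+\varepsilon/2$. The $i$-th constraint in (19) is $v_{\pi(i)}\ge1$, so $\lambda^*=N-1$.

**Part (b), upper bound.** Translate so that $x_\ell=0$, and let $R=\max_j|x_j|$, which we may assume positive. Since $\delta_{ij}\le R$, the vector $R\mathbf 1$ is feasible in (19). Thus $\lambda^*\le NR$.

We compare trace and rank, a standard device (see [12]). The matrix
$$A_{ij}=|x_i|^2-2x_i^\top x_j=\delta_{ij}\,(d_{ij}+|x_j|)$$
has rank at most $m+1$. Each row has $\ell_1$-norm at most $6RL$, which also bounds the modulus of each eigenvalue. Hence
$$\sum_j|x_j|^2=|\operatorname{tr}A|\le6(m+1)RL.$$
For a row with $|x_i|=R$, we have $A_{ij}\ge R^2-2R|x_j|\ge R^2/2-2|x_j|^2$. Summing over $j$ gives $NR^2/2\le6RL+12(m+1)RL$. Therefore $NR\le(24m+36)L$.

**Part (b), lower bound.** Take the points $\pm e_1,\dots,\pm e_m$. Every row of $D$ sums to $\sigma=2+(2m-2)\sqrt2$. Any two rows are at $\ell_1$-distance $4$, so $L=2$.

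A single exemplar costs $\sigma+\lambda$. Assigning each point equally to the $2m-1$ points other than its antipode costs
$$\frac{2m}{2m-1}(\sigma-2+\lambda).$$
This is strictly smaller whenever $\lambda<4m-\sigma=(4-2\sqrt2)m+2\sqrt2-2$, and in particular at $\lambda=(2-\sqrt2)mL$.

Now replace $e_1$ by $(1-\varepsilon)e_1$. Its row sum decreases by more than $\varepsilon$, and every other row sum decreases by at most $\varepsilon$, so it becomes the unique medoid. For small $\varepsilon$, the strict cost comparison at $\lambda=(2-\sqrt2)mL$ persists by continuity. The constraints in (19) are preserved when $v$ increases, so $e_\ell\mathbf 1^\top$ is a solution for every $\lambda\ge\lambda^*$. Hence $\lambda^*>(2-\sqrt2)mL$. ∎
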